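# One bit per layer: sharp depth bounds for the functional Householder flow in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flows in function space approximate a Bayesian posterior by pushing a Gaussian prior through layers of finite rank. The simplest one, the functional Householder flow of Zhao, Lu, Jia and Zhou, halves one direction in each layer. We ask how deep this flow should be and how accurate it can become. For linear inverse problems, both answers are governed by the mutual information $J$ between the parameter and the data, measured in bits. If the data involve infinitely many prior modes, the Kullback–Leibler error has a positive floor that no depth removes. For small noise, under mild assumptions, the best error at a depth $N\sim J$ is asymptotically $(\ln 2)^2(N-J)^2/J$. The flow is therefore accurate exactly when $N=J+o(\sqrt J)$, and its least error oscillates with the distance from $J$ to the nearest integer. The main tool is a controllability lemma in which $n$ layers adjust $n-2$ variances, upwards or downwards, although every layer is a contraction.

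**Keywords:** inverse problems, infinite-dimensional variational inference, functional Householder flow, mutual information, relaxed projections.

## 1. Introduction

The Bayesian formulation of an inverse problem for a partial differential equation produces a posterior measure on a function space [13]. Variational inference replaces this measure by the member of a tractable family that is closest in Kullback–Leibler (KL) divergence [8]. Zhao, Lu, Jia and Zhou [17] built such families from finite-rank perturbations of the identity, and a continuous-time version appears in [16]. The first model in [17] is the functional Householder flow, with layers
$$u\mapsto u-\tfrac12\,v\,(\langle v,u\rangle+b),\qquad \|v\|=1. \tag{1.1}$$
Its Euclidean ancestor [14] has the factor $2$ and consists of reflections. With the factor $\frac12$, each layer is a contraction, and no choice of parameters switches a layer off.

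For an elliptic problem with eleven measurements, the experiments of [17] use 24 such layers and find shallow flows inadequate. The need for depth is attributed there to the one-dimensional range of a layer. However, the posterior covariance is an update of rank only eleven. This leads to our question: *what determines the right depth of the functional Householder flow, and what is its best error at a given depth?*

Two lines of earlier work are relevant:

- **Approximation by transport.** Kong and Chaudhuri [5] give depth lower bounds for planar flows and Householder reflections in Euclidean space. Draxler et al. [4] show that flows with constant Jacobian determinant are not universal in KL divergence. Transport approximation in infinite dimensions is studied in [1, 15], and optimal low-rank approximation of linear Gaussian posteriors in [3, 12].
- **Products with prescribed factors.** Kuo and Wu [6] characterize the matrices that are products of orthogonal projections. Sabbagh and Georgiou [10] steer finite-dimensional covariances in continuous time with controls of fixed spectrum. Theirs is the closest control problem to ours.

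To our knowledge, no approximation bounds for the layers (1.1) are available. We make four contributions:

- We prove a non-asymptotic lower bound in terms of the depth $N$ and the mutual information $J$. It penalizes deep flows as well as shallow ones.
- We determine when the posterior is represented exactly, up to an absolute constant in one inequality. For the elliptic example of [17], the error is bounded away from zero uniformly in the depth.
- We show that for small noise the lower bound is attained, including its constant, on both sides of $N=J$. This identifies all accurate depths and the least error.
- We show that making the factor $\frac12$ trainable in a single layer reduces the error below every power of $1/J$.

Section 2 treats a fixed noise level, and Section 3 the small-noise limit. Section 4 applies the results to the example of [17]. Section 5 concludes, and the proofs are collected in the Appendix.

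## 2. Functional Householder Flow

### 2.1. Bayesian Setting and Variational Error

Let $\mathcal H_u$ be a real, separable, infinite-dimensional Hilbert space. The prior is $\mu_0=\mathcal N(0,C_0)$, where the trace class operator $C_0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $\{\phi_k\}$. Its Cameron–Martin space is $\mathcal H=\operatorname{Im}(C_0^{1/2})$, with $\|x\|_{\mathcal H}=\|C_0^{-1/2}x\|$. We observe
$$\boldsymbol d=Gu+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I),$$
where $G:\mathcal H_u\to\mathbb R^r$ is bounded, linear and onto. The posterior is $\mu=\mathcal N(\bar u_\sigma,C_\sigma)$, with
$$\bar u_\sigma=C_0G^*(GC_0G^*+\sigma^2I)^{-1}\boldsymbol d,\qquad C_\sigma=C_0-C_0G^*(GC_0G^*+\sigma^2I)^{-1}GC_0 \tag{2.1}$$
(see [13]). The mutual information between $u$ and $\boldsymbol d$, in bits, is
$$J=\tfrac12\log_2\det\bigl(I+\sigma^{-2}GC_0G^*\bigr).$$

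A flow of depth $N$ is a composition of $N$ maps (1.1), with unit vectors $v_1,\dots,v_N$ that belong to $\mathcal H$ and biases $b_1,\dots,b_N\in\mathbb R$. Let $\mathcal M_N$ be the set of push-forwards of $\mu_0$ under such flows. We study
$$E_N=\inf_{\nu\in\mathcal M_N}D_{\rm KL}(\nu\,\|\,\mu).$$
We write $(x\otimes y)u=x\langle y,u\rangle$, and also call the linear part $H_v=I-\frac12v\otimes v$ a layer. Finally, set
$$\delta=(N-J)\ln2,\qquad \psi(t)=t+\tfrac12(e^{-2t}-1).$$
The function $\psi$ is the KL divergence of $\mathcal N(0,e^{-2t})$ from $\mathcal N(0,1)$. It is convex, and $\psi(t)\sim t^2$ as $t\to0$.

### 2.2. Information Bound

Each layer removes one bit of entropy, whereas the data remove $J$ bits. The difference can be spread over only a limited number of directions.

**Theorem 2.1.** *If the vectors $v_1,\dots,v_N$ defining $\nu\in\mathcal M_N$ span a space of dimension at most $k$, then*
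$$D_{\rm KL}(\nu\,\|\,\mu)\ge(k+r)\,\psi\Bigl(\frac{\delta}{k+r}\Bigr).$$
*In particular,*
$$E_N\ge(N+r)\,\psi\Bigl(\frac{\delta}{N+r}\Bigr)\ge\frac{(\ln2)^2(N-J)^2}{4(N+r)}. \tag{2.2}$$

Thus $E_N\to\infty$ as $N\to\infty$.

### 2.3. Exact Representation

Let $\mathcal K$ be the smallest closed $C_0$-invariant subspace containing $\operatorname{Im}(G^*)$, and let $K=\dim\mathcal K$. When the $\lambda_k$ are distinct, $K$ counts the modes with $G\phi_k\neq0$.

**Theorem 2.2.** *For every $\sigma>0$ and all data $\boldsymbol d$, the following hold:*

- *If $E_N=0$, then $N=J\ge K$. If $K=\infty$ or $J$ is not an integer, then $\inf_NE_N>0$.*
- *If $N=J\ge12K$, then $\mu\in\mathcal M_N$. The flow can be chosen to be the optimal transport map from $\mu_0$ to $\mu$.*

The second statement rests on a factorization that we also need for small noise.

**Lemma 2.1.** *Let $T$ be a symmetric operator on a Euclidean space of dimension $k$. If $0<T\le I$ and $\det T=2^{-N}$ for an integer $N\ge12k$, then $T$ is a product of $N$ layers.*

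## 3. Optimal Depth for Small Noise

### 3.1. Sharp Error Asymptotics

We now fix $C_0$ and $G$ and let $\sigma\to0$, so that $J=r\log_2(1/\sigma)+O(1)$. The depth $N$ depends on $\sigma$. All estimates are uniform in the data.

**Theorem 3.1.** *Suppose that:*

- *(A1) $\lambda_{k+1}/\lambda_k\to1$ as $k\to\infty$.*
- *(A2) $\operatorname{Im}(G^*)\subset\operatorname{Im}(C_0^\gamma)$ for some $\gamma>0$.*

*If $N/J\to1$, then*
$$E_N=(1+o(1))\,\frac{(\ln2)^2(N-J)^2}{J}+O\bigl(e^{-J^{1/4}}\bigr). \tag{3.1}$$
*If instead $N/J\to\rho\in(1,\infty)$, and $\lambda_k\sim ck^{-\alpha}$ for some $c>0$ and $\alpha>1$, then*
$$E_N/N\to\psi\bigl((1-\rho^{-1})\ln2\bigr). \tag{3.2}$$

Condition (A1) holds for priors whose eigenvalues obey a Weyl law. Condition (A2) asks for an arbitrarily small amount of smoothness of the measurement functionals.

**Corollary 3.1.** *Under (A1) and (A2), as $\sigma\to0$:*

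- *$E_N\to0$ if and only if $N-J=o(\sqrt J)$. If $(N-J)/\sqrt J\to x\in\mathbb R$, then $E_N\to(x\ln2)^2$.*
- *The least error over all depths is*
$$\min_NE_N=\frac{(\ln2)^2\operatorname{dist}(J,\mathbb Z)^2+o(1)}{J}.$$

So $J\min_NE_N$ has no limit. It oscillates between $0$ and $(\ln2)^2/4$, asymptotically periodically in $\log(1/\sigma)$. One additional scalar parameter removes this effect.

**Theorem 3.2.** *Assume (A2), and allow one layer to have a factor $\omega\in[0,\frac12]$ in place of $\frac12$. Then some flow of depth $(1+o(1))J$ has KL error $O(e^{-J^{1/4}})$.*

**Remark 3.1.** The implementation in [17] takes all $v_i$ in the span of the first $M$ eigenfunctions. If $M$ stays fixed, Theorem 2.1 with $k=M$ shows that the least error does not tend to zero along half-integer values of $J$.

### 3.2. Local Controllability

To attain (2.2), a flow must spread the entropy mismatch evenly over about $N$ directions. Spreading entropy thinly to lower its cost is a familiar idea from finite-size versions of Landauer's principle [9]. The difficulty here is that only one layer per direction is available. Moreover, when $N<J$, these directions must *gain* variance, although a contraction cannot increase any ordered eigenvalue of a covariance.

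The next lemma resolves both points. One direction, which we call the donor, passes from a large variance to a small one. On its way it adjusts the intermediate variances.

**Lemma 3.1.** *There is an $n_0$ with the following property. Let $n\ge n_0$ and $m=n-2$, and let $D=\operatorname{diag}(d_1,\dots,d_m)$ have distinct entries in $(2^{-n},2^{1-n})$. For all diagonal matrices $D',D''$ sufficiently close to $D$, there is a product $T$ of $n$ layers on $\mathbb R^{1+m}$ such that*
$$T\begin{pmatrix}1&0\\0&D'\end{pmatrix}T^{\top}=\begin{pmatrix}s'&0\\0&D''\end{pmatrix},\qquad s'=4^{-n}\frac{\det D'}{\det D''}.$$

The value $m=n-2$ is optimal up to an additive constant. Indeed, $n$ layers leave the covariance form unchanged on a subspace of codimension $n$, so they cannot increase it on a subspace of dimension $n+1$.

## 4. Application to the Simple Elliptic Equation

In [17, Section 4.1], $\mathcal H_u=L^2(0,1)$ and $C_0=(I-0.1\Delta)^{-2}$. The data are the values at $x=0,0.1,\dots,1$ of the solution of $-0.01\Delta w+w=u$. All boundary conditions are of Neumann type. The prior modes are multiples of $\cos k\pi x$, $k\ge0$, with eigenvalues $(1+0.1\pi^2k^2)^{-2}$, and
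$$G(\cos k\pi x)=\frac{(\cos(k\pi i/10))_{i=0}^{10}}{1+0.01\pi^2k^2}.$$
Hence (A1) holds, and (A2) holds with $\gamma=\frac14$. The component $i=0$ never vanishes, so $K=\infty$. By Theorem 2.2, every noise level has a positive error floor.

At the noise level of [17], $\sigma\approx0.031$, a rough evaluation of the cosine series gives $J\approx21.5$. This value is only illustrative and enters no proof. With it, the first bound in (2.2) is approximately as follows.

| Depth $N$ | 5 | 9 | 14 | 18 | 21 | 24 | 40 |
|---|---|---|---|---|---|---|---|
| Lower bound on $E_N$ | 14 | 5.1 | 1.2 | 0.2 | 0.004 | 0.08 | 2.7 |

The first six depths are those tested in [17]. The table agrees with the failure of shallow flows reported there and with the success of 24 layers. It also predicts that 40 layers would fail, however well they are trained.

## 5. Conclusion

For linear inverse problems with small noise, the right depth of the functional Householder flow is the information in the data, in bits, with a tolerance of order its square root. This number can be computed before the data are observed. At the best depth, the leading error comes from rounding $J$ to an integer.

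Our results concern the best member of the family and do not show that training finds it. For $N/J\to\rho<1$, the bound (2.2) forces an error of order at least $J$, but we have not determined its exact size.

## 6. Appendix

### 6.1. Gaussian Preliminaries

Call a covariance $C$ *admissible* if $C=C_0^{1/2}\Sigma C_0^{1/2}$, where $\Sigma$ is positive and invertible and $\Sigma-I$ has finite rank. Write $\|x\|_C=\|C^{-1/2}x\|$ for $x\in\mathcal H$. If $T$ is invertible and $T-I$ has a finite-dimensional range contained in $\mathcal H$, then $TCT^*$ is admissible and
$$\|Tx\|_{TCT^*}=\|x\|_C. \tag{6.1}$$

For admissible $C,C'$, write the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ as $e^{-2t_i}$. We call the $t_i$ the *exponents* of $(C,C')$. Only finitely many are nonzero. The finite-dimensional Gaussian formula and the Cameron–Martin theorem [2] give, for $\bar u,\bar u'\in\mathcal H$,
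$$D_{\rm KL}\bigl(\mathcal N(\bar u,C)\,\|\,\mathcal N(\bar u',C')\bigr)=\tfrac12\|\bar u-\bar u'\|_{C'}^2+\sum_i\psi(t_i). \tag{6.2}$$
If either norm $\|\cdot\|_C$ or $\|\cdot\|_{C'}$ is changed by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$, each ordered exponent moves by at most $\epsilon$. This is the min–max principle, applied on a finite-dimensional space containing the ranges of all the operators $\Sigma-I$ involved.

**The posterior.** Here $\Sigma_\sigma=(I+\sigma^{-2}C_0^{1/2}G^*GC_0^{1/2})^{-1}$. Thus $\det\Sigma_\sigma=4^{-J}$ and
$$\|x\|_{C_\sigma}^2=\|x\|_{\mathcal H}^2+\sigma^{-2}|Gx|^2. \tag{6.3}$$

**The flow.** A flow has the form $u\mapsto Tu+\bar u$, with
$$T=H_{v_N}\cdots H_{v_1},\qquad \bar u=-\tfrac12\sum_ib_iH_{v_N}\cdots H_{v_{i+1}}v_i.$$
The $i$-th vector in the sum lies in $v_i+\operatorname{span}\{v_j:j>i\}$. Hence the biases produce every $\bar u\in\operatorname{span}\{v_i\}$.

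The covariance $TC_0T^*$ has $\Sigma=\tilde T\tilde T^*$, where $\tilde T$ is the ordered product of the operators $I-\frac12(C_0^{-1/2}v_i)\otimes(C_0^{1/2}v_i)$. Each has determinant $\frac12$. Therefore $(TC_0T^*,C_\sigma)$ has at most $2N+r$ nonzero exponents, and
$$\sum_it_i=\delta. \tag{6.4}$$

**Optimal transport.** Suppose that an admissible $C\le C_0$ agrees with $C_0$ on the orthogonal complement of a finite-dimensional $C_0$-invariant subspace. On that subspace, the optimal transport map from $\mathcal N(0,C_0)$ to $\mathcal N(0,C)$ is
$$\hat T=C_0^{-1/2}\bigl(C_0^{1/2}CC_0^{1/2}\bigr)^{1/2}C_0^{-1/2}, \tag{6.5}$$
and on the complement it is the identity. We have $\hat TC_0\hat T=C$. Operator monotonicity of the square root gives $0<\hat T\le I$.

### 6.2. Proof of Theorem 2.1

Suppose that $w$ is orthogonal to every $C_0^{-1/2}v_i$ and that $GC_0^{1/2}w=0$. Then $\tilde T^*w=w=\Sigma_\sigma w$. So the quadratic form of $\Sigma-\Sigma_\sigma$ vanishes on a subspace of codimension at most $k+r$, and there are at most $k+r$ exponents of each sign.

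By (6.4), the exponents with the sign of $\delta$ have a sum of modulus at least $|\delta|$. Pad them with zeros to obtain $k+r$ numbers. Jensen's inequality and the monotonicity of $\psi$ on each half-line give
$$\sum_i\psi(t_i)\ge(k+r)\,\psi\bigl(\delta/(k+r)\bigr).$$
Now apply (6.2). The last inequality in (2.2) holds because $\delta/(N+r)\le\ln2$ and $\psi''\ge\frac12$ on $(-\infty,\ln2]$. ∎

### 6.3. Proof of Lemma 2.1

In a plane, $H_vH_wH_v$ is symmetric and positive, with determinant $\frac18$. Its larger eigenvalue is $1$ for $w=v$ and $\frac12$ for $w\perp v$. Orthogonal conjugation maps layers to layers. By continuity, for every $f\in[0,1]$ and every orthonormal pair, three layers can multiply the two vectors by $2^{-f}$ and $2^{-(3-f)}$ while fixing their orthogonal complement.

Write the eigenvalues of $T$ as $2^{-x_i}$, so that $x_i\ge0$ and $\sum x_i=N$. It suffices to reduce $x$ to zero by two kinds of moves. One layer subtracts $1$ from a coordinate. Three layers subtract $f$ from one coordinate and $3-f$ from another.

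Suppose that some coordinate is not an integer. Since the sum is an integer, at least two are not. Let $x_j$ be a largest coordinate, and perform one round:

- If two non-integer coordinates have indices other than $j$, remove their fractional parts by two three-layer moves, using $x_j$ as the second coordinate.
- Otherwise the non-integer coordinates are $x_j$ and one other. A single such move makes both integers.

Each round lowers the number of non-integer coordinates and lowers the sum by at most $6$. Before each round the sum is therefore at least $6k$, so $x_j\ge6$ and all coordinates stay nonnegative. Once they are all integers, single layers finish the reduction. ∎

### 6.4. Proof of Theorem 2.2

**Step 1: Rigidity.** Let $T$ be a contraction such that $V=\operatorname{Im}(I-T)$ is finite-dimensional and $TC_0T^*=C_\sigma$. We claim that $\mathcal K\subset V$.

A contraction and its adjoint have the same fixed vectors, so $V^\perp=\ker(I-T^*)=\ker(I-T)$. For $w\in V^\perp$ we get $\langle w,C_\sigma w\rangle=\langle w,C_0w\rangle$, and (2.1) gives $GC_0w=0$. Hence
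$$C_0w=C_\sigma w=TC_0w,$$
which means that $C_0w\in V^\perp$. So $V^\perp$ and $V$ are $C_0$-invariant, and $\operatorname{Im}(C_0G^*)\subset V=C_0V$. Since $C_0$ is injective, $\operatorname{Im}(G^*)\subset V$. The claim follows.

**Step 2: Necessity.** Let $E_N=0$. Then $N=J$ by (2.2). By (6.2), there are products $T_j$ of $N$ layers with $T_jC_0T_j^*\to C_\sigma$ in norm.

A subsequence of $T_j$ converges to a contraction $T$ in the weak operator topology. Vanishing of minors passes to the limit, so $\operatorname{rank}(I-T)\le N$. Compactness of $C_0^{1/2}$ gives $C_0^{1/2}T_j^*w\to C_0^{1/2}T^*w$ for every $w$. Thus $TC_0T^*=C_\sigma$, and Step 1 yields $K\le N$.

Since $E_N\to\infty$, the infimum of $E_N$ over $N$ is attained. This completes the first statement.

**Step 3: Sufficiency.** Let $N=J\ge12K$. The space $\mathcal K$ lies in $\mathcal H$, and $C_\sigma=C_0$ on $\mathcal K^\perp$. The map (6.5) with $C=C_\sigma$ has determinant $2^{-J}$. By Lemma 2.1 it is a product of $N$ layers. Step 1 gives
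$$\bar u_\sigma\in\mathcal K\subset\operatorname{Im}(I-\hat T)\subset\operatorname{span}\{v_i\},$$
so the biases can match the mean. ∎

### 6.5. Proof of Lemma 3.1

Notation introduced here is local to this subsection. We tilt the layers slightly away from the donor, find a regular zero of the leading-order equations, and apply the implicit function theorem.

**Step 1: Expansion.** Put $\tau=2^{-n}$. Define $a,b\in\mathbb R^n$ and a lower triangular matrix $M$ by
$$a_i=2^{-i},\qquad b_i=2^{i-n-1},\qquad M_{ii}=\tfrac12,\qquad M_{ij}=-2^{j-i-1}\quad(i>j).$$
Let $X\in\mathbb R^{m\times n}$ have columns $\xi_i$ and rows $x_e^\top$. Let $v_i$ be the normalization of $(1,\theta\xi_i)$. Multiplying out $T=H_{v_n}\cdots H_{v_1}$ gives
$$T=\begin{pmatrix}\tau+O(\theta^2)&-\theta(Xb)^\top+O(\theta^3)\\-\theta Xa+O(\theta^3)&I-\theta^2XMX^\top+O(\theta^4)\end{pmatrix}.$$
Let $C_{10}$ and $C_{11}$ be the lower blocks of $T\operatorname{diag}(1,D')T^\top$. The map
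$$\Psi(X,D',\theta)=\bigl(-\theta^{-1}C_{10},\ \theta^{-2}(C_{11}-D')\bigr)\in\mathbb R^m\times\operatorname{Sym}_m$$
extends smoothly to $\theta=0$. The components of $\Psi(X,D,0)$ are $\ell_{d_f}(x_f)$ and $B_{d_e,d_f}(x_e,x_f)$, where
$$\ell_d(x)=\tau a^\top x+d\,b^\top x,\qquad B_{d,d'}(x,y)=(a^\top x)(a^\top y)-d'x^\top My-d\,y^\top Mx.$$

It suffices to find a zero of $\Psi(\cdot,D,0)$ at which the derivative is onto. The equation $\Psi=(0,R)$ is then solvable in $X$ for all $(D',\theta,R)$ near $(D,0,0)$. We fix a small $\theta\ne0$ and take $R=\theta^{-2}(D''-D')$. Taking determinants gives $s'$.

We therefore construct linearly independent $x_1,\dots,x_m$ such that, for each $f$:

- (a) $\ell_{d_f}(x_f)=0$, and $B_{d_e,d_f}(x_e,x_f)=0$ for $e\le f$.
- (b) The functionals $\ell_{d_f}$ and $B_{d_e,d_f}(x_e,\cdot)$, $e\le f$, are linearly independent.

The equations with index $f$ involve only $x_1,\dots,x_f$. So the derivative is block triangular, and (b) makes it onto.

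We record two bounds. The matrix $L=M^{-1}$ has entries $2$ on the diagonal and $1$ below it. Hence $L+L^\top\ge3I$ and $\|L\|\le n+1$. For $n\ge5$ we obtain
$$x^\top Mx\ge n^{-2}|x|^2,\qquad\|M\|\le1. \tag{6.6}$$

**Step 2: Elimination.** Suppose that $x_1,\dots,x_{f-1}$ have been chosen. Let $V$ be their span, and write $d=d_f$. By (6.6), $\mathbb R^n=V\oplus Z$, where
$$Z=\{z:z^\top Mx=0\text{ for all }x\in V\}.$$
There is a unique matrix $\Pi$ with range in $V$ such that $x^\top M\Pi=x^\top$ for all $x\in V$. It satisfies $\Pi Mx=x$ on $V$, and $\|\Pi\|\le n^2$. Put
$$\tau_V=\tau+b^\top\Pi a,\qquad a_V=(I-M\Pi)a,\qquad b_V=(I-\Pi M)^\top b.$$
Both $a_V$ and $b_V$ are orthogonal to $V$, and $a_V^\top z=a^\top z$ on $Z$.

Write $x=z+y$ with $z\in Z$ and $y=\sum_{e<f}w_ex_e$. Set $u=\sum_{e<f}w_e(d-d_e)x_e$. The map $y\mapsto u$ is a bijection of $V$, because the $d_e$ are distinct. By (a), $B_{d_e,d}(x_e,y)=-x_e^\top Mu$. So the functionals $B_{d_e,d}(x_e,\cdot)$, $e<f$, are independent. They all vanish at $x$ exactly when
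$$x_e^\top Mu=B_{d_e,d}(x_e,z)\quad(e<f),\qquad\text{that is,}\qquad u=\Pi\bigl((a^\top z)a-dMz\bigr). \tag{6.7}$$
This parametrizes their common kernel by a linear map $z\mapsto x(z)$. We claim that
$$\ell_d(x(z))=\tau_Va^\top z+d\,b_V^\top z,\qquad B_{d,d}(x(z),x(z))=(a^\top z)^2-2d\,z^\top Mz. \tag{6.8}$$

The first identity follows from $\ell_d(y)=b^\top u$ and (6.7). For the second, note that for every $y'$,
$$B_{d,d}(y,y')=\sum_ew_eB_{d_e,d}(x_e,y')-y'^\top Mu.$$
The form $B_{d,d}$ is symmetric. Taking $y'=x+z$ and using (6.7), we get
$$B_{d,d}(x,x)-B_{d,d}(z,z)=y^\top Mu-(y+2z)^\top Mu=-2z^\top Mu=0.$$
This proves (6.8).

**Step 3: Induction.** We maintain
$$\tau_V=\pm\tau,\qquad|a_V-a|,\ |b_V-b|\le4(f-1)n^3\sqrt\tau. \tag{6.9}$$
This holds for $V=\{0\}$. All constants below are absolute, and $n$ is large.

The Gram matrix of $a,b$ tends to $\frac13I$ as $n\to\infty$. By (6.9), so does that of $a_V,b_V$. Hence some vector of norm $O(\sqrt\tau)$ solves
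$$a_V^\top z=\sqrt{2d},\qquad b_V^\top z=-\tau_V\sqrt{2/d}. \tag{6.10}$$
Apply to it the projection $I-\Pi^\top M^\top$ onto $Z$ along $V$. This gives a solution $z_0\in Z$ with $|z_0|=O(n^2\sqrt\tau)$.

Since $\dim Z=n-f+1\ge3$, some nonzero $z_1\in Z$ is orthogonal to $a_V$ and $b_V$. Scale it so that $z=z_0+z_1$ satisfies $z^\top Mz=1$. Then $|z|\le n$. By (6.8) and (6.10), the vector $x_f=x(z)\notin V$ satisfies (a).

For (b), it remains to show that $\ell_d$ and $B_{d,d}(x_f,\cdot)$ are independent on $x(Z)$. By (6.8), the first is nonzero there, because $a_V$ and $b_V$ are independent on $Z$. It vanishes at $x(z_1)$. Polarizing (6.8), we find that the second takes at $x(z_1)$ the value
$$-d\,z^\top(M+M^\top)z_1=-d\bigl(2-z^\top(M+M^\top)z_0\bigr)\ne0.$$
This proves (b).

Finally, let $V'=V+\mathbb Rx_f=V+\mathbb Rz$ and $\hat z=(I-\Pi M)z$. The defining property of $\Pi$ shows that $\Pi'=\Pi+\hat zz^\top$. Therefore
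$$\tau_{V'}=\tau_V+(b_V^\top z)(a^\top z)=-\tau_V,$$
$$a_{V'}=a_V-(a^\top z)M\hat z,\qquad b_{V'}=b_V-(b_V^\top z)M^\top z.$$
Both numbers in (6.10) have modulus at most $2\sqrt\tau$, and $|\hat z|\le2n^3$. So (6.9) holds for $V'$, which closes the induction. ∎

### 6.6. Proof of Theorem 3.1

The lower bounds follow from (2.2). For the upper bounds we may assume $\gamma\le\frac12$ and write $G^*=C_0^\gamma F$ with $F$ bounded. Fix $n\ge\max\{n_0,7\}$, $m=n-2$, and a matrix $D$ as in Lemma 3.1. Constants may depend on these choices and on $C_0$ and $G$.

Call a quantity *negligible* if it is $O(e^{-cJ^{1/3}})$ for some $c>0$. Write $C\approx C'$ if $\|x\|_C/\|x\|_{C'}-1$ is negligible, uniformly in $x\neq0$. By (6.1), this relation is preserved when the same map is applied to both covariances.

We construct $T=T_3T_2T_1$, where $T_i$ has $N_i$ layers. The map $T_1$ creates $r$ donors, $T_2$ spreads the entropy mismatch, and $T_3$ aligns the donors with the measurements. We begin with $T_3$.

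**Step 1: Alignment.** Put
$$\varepsilon_0=e^{-J^{1/3}},\qquad\varepsilon_{j+1}=\max\bigl\{\varepsilon_j^{1+2\gamma},\ \sigma^{2/(1+\gamma)}\bigr\}.$$
Stop at the first $q$ with $\varepsilon_q=\sigma^{2/(1+\gamma)}$, so that $q=O(\log J)$. Let $P_j$ project onto the modes with $\lambda_k\ge\varepsilon_j$. Set $G_j=GP_j$ and $U_j=\operatorname{Im}(G_j^*)$. For small $\sigma$, the matrices $G_jG_j^*$ and $G_jC_0G_j^*$ are bounded below uniformly in $j$.

The space $U_{j+1}$ is the graph of the map
$$U_j\to\operatorname{Im}(P_{j+1}-P_j),\qquad G_j^*\xi\mapsto(G_{j+1}-G_j)^*\xi.$$
By the singular value decomposition, $U_j$ has an orthonormal basis $g_1,\dots,g_r$ whose images $y_1,\dots,y_r$ are orthogonal. From $G^*=C_0^\gamma F$ we get
$$\|y_i\|\lesssim\varepsilon_j^\gamma,\qquad\|C_0^{1/2}y_i\|\lesssim\varepsilon_j^{\gamma+1/2},\qquad\|g_i\|_{\mathcal H}+\|y_i\|_{\mathcal H}\lesssim\varepsilon_{j+1}^{\gamma-1/2}\le\varepsilon_j^{-1/2}.$$

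Since $\|y_i\|^2\le\frac18$ for small $\sigma$, there is $c_i\in[2,4]$ with $c_i=2+c_i^2\|y_i\|^2$. Let $v_i$ be the normalization of $g_i+c_iy_i$. These vectors are orthonormal, so $R_j=\prod_iH_{v_i}$ is self-adjoint, with inverse $I+\sum_iv_i\otimes v_i$. The choice of $c_i$ makes $R_j^{-1}g_i$ a multiple of $g_i+y_i$. Hence $R_j^{-1}U_j=U_{j+1}$, and so $R_jU_j^\perp=U_{j+1}^\perp$.

For $w\in U_j^\perp\cap\mathcal H$ we have $|\langle v_i,w\rangle|\le4\|C_0^{1/2}y_i\|\,\|w\|_{\mathcal H}$. It follows that
$$\|R_jw-w\|_{\mathcal H}\lesssim\varepsilon_j^\gamma\|w\|_{\mathcal H}.$$

Put $T_3=R_{q-1}\cdots R_0$, so that $N_3=rq$. Let $U=U_0$ and $W=U^\perp$. Then $T_3W=\ker G_q$, and
$$\|T_3w-w\|_{\mathcal H}\lesssim q\varepsilon_0^\gamma\|w\|_{\mathcal H}\qquad(w\in W\cap\mathcal H). \tag{6.11}$$

Define an operator $S$ on $U$ by $\langle u,S^{-1}u\rangle=\sigma^{-2}|G_qT_3u|^2$. Since $\|T_3^{-1}\|\le2^q$, the distance from $T_3u$ to $\ker G_q$ is at least $2^{-q}\|u\|$. So the eigenvalues of $S$ are $\sigma^2J^{O(1)}$, where $J^{O(1)}$ denotes a factor between two fixed powers of $J$. As $T_3u\in\operatorname{Im}(P_q)$,
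$$\|T_3u\|_{\mathcal H}\le\varepsilon_q^{-1/2}\|u\|\le\sigma^{\gamma/(1+\gamma)}J^{O(1)}\langle u,S^{-1}u\rangle^{1/2}. \tag{6.12}$$
Also, for $x\in\mathcal H$,
$$\sigma^{-1}|(G-G_q)x|\lesssim\sigma^{-1}\varepsilon_q^{\gamma+1/2}\|x\|_{\mathcal H}=\sigma^{\gamma/(1+\gamma)}\|x\|_{\mathcal H}. \tag{6.13}$$

Let $C^\circ$ be the covariance on $W$ whose Cameron–Martin norm is the restriction of $\|\cdot\|_{\mathcal H}$. It satisfies $C^\circ\phi_k=\lambda_k\phi_k$ whenever $\lambda_k<\varepsilon_0$. By (6.3) and (6.11)–(6.13), the quantity $\|T_3(u+w)\|_{C_\sigma}^2$ equals $\langle u,S^{-1}u\rangle+\|w\|_{\mathcal H}^2$ up to a negligible relative error. That is,
$$C_\sigma\approx T_3(S\oplus C^\circ)T_3^*. \tag{6.14}$$

**Step 2: Creating the donors.** Choose an integer $N_1=J^{4/5}+O(1)$ such that $N_2=N-N_1-N_3$ is divisible by $rn$. For a scalar $A>0$, define $C_1\le C_0$ by
$$\|u+w\|_{C_1}^2=\|u+w\|_{\mathcal H}^2+\langle u,(AS)^{-1}u\rangle\qquad(u\in U,\ w\in W\cap\mathcal H).$$
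It differs from $C_0$ only on $\operatorname{Im}(P_0)$, a space of dimension $O(\varepsilon_0^{-1})$. For the rest of this step, operators act on that space and maps are extended by the identity.

By continuity, we can choose $A$ so that $\det C_1/\det C_0=4^{-N_1}$. Since $\langle u,C_0u\rangle\asymp\|u\|^2$ on $U$, the reciprocal of this ratio is a product of $r$ factors $1+A^{-1}\sigma^{-2}J^{O(1)}$. Hence the eigenvalues of $AS$ are $4^{-N_1/r}J^{O(1)}$, and
$$\tfrac r2\ln A=(J-N_1)\ln2+O(\log J). \tag{6.15}$$
In particular, $\|u\|_{\mathcal H}^2\le\varepsilon_0^{-1}\|u\|^2$ is negligible relative to $\langle u,(AS)^{-1}u\rangle$. Thus $C_1\approx AS\oplus C^\circ$.

Let $\hat T$ be the map (6.5) for $C=C_1$. To apply Lemma 2.1, we must reduce the rank of $I-\hat T$. We use the known principle that a low-rank update changes a matrix square root by a nearly low-rank matrix [11], and derive the estimate we need.

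By Newman's theorem [7], for every large $p$ there is a rational function $R=R_1/R_2$ of degree at most $p$ with $|R(x)-\sqrt x|\le3\lambda_1e^{-\sqrt p}$ on $[0,\lambda_1^2]$. Let $X=C_0^2$ and $Y=C_0^{1/2}C_1C_0^{1/2}$, so that $X-Y$ has rank $r$. The polynomial $R_1(x)R_2(y)-R_2(x)R_1(y)$ is divisible by $x-y$. Hence, for suitable polynomials $\pi_i$,
$$R_2(X)\bigl(R(X)-R(Y)\bigr)R_2(Y)=\sum_{i=0}^{p-1}X^i(X-Y)\pi_i(Y).$$
So $R(X)-R(Y)$ has rank at most $pr$. Since
$$I-\hat T=C_0^{-1/2}(X^{1/2}-Y^{1/2})C_0^{-1/2},$$
all but the $pr$ smallest eigenvalues of $\hat T$ are $1-O(\varepsilon_0^{-1}e^{-\sqrt p})$.

Take $p=\lceil J^{3/4}\rceil$. Replace these eigenvalues, if there are any, by $1$, and multiply the smallest eigenvalue by their product. The result is a positive contraction $T_1=\hat T\Theta$ with determinant $2^{-N_1}$, where $\Theta$ is symmetric and commutes with $\hat T$. As an operator on $\mathcal H$, $\Theta-I$ has norm $O(\varepsilon_0^{-5/2}e^{-\sqrt p})$, which is negligible. Thus $\Theta C_0\Theta\approx C_0$, and
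$$T_1C_0T_1^*\approx C_1\approx AS\oplus C^\circ. \tag{6.16}$$
Moreover, $\operatorname{rank}(I-T_1)\le pr\le N_1/12$. By Lemma 2.1, $T_1$ is a product of $N_1$ layers. Their vectors lie in a space of dimension at most $pr$, so they are linearly dependent.

**Step 3: Spreading the mismatch.** Assume now that $N/J\to1$. Put $h=N_2/(rn)$ and $Q=rhm$. Define $t$ by
$$\bigl(4^{-n}e^{2mt}\bigr)^h=A^{-1}.$$
By (6.15), $Qt=\delta+O(\log J)$. Since $Q\sim(1-2/n)J$, we have $t\to0$.

The donors are the $r$ vectors of an orthonormal eigenbasis of $S$. Starting from the covariance $AS\oplus C^\circ$, we apply $h$ blocks of $n$ layers to each donor.

Suppose that donor $i$ currently has variance $s$. Initially $s<\varepsilon_0$, and $s$ will only decrease. By (A1), there are indices $k_1,\dots,k_m\equiv i\pmod r$ with $\lambda_{k_e}=(1+o(1))sd_e$, uniformly in $s<\varepsilon_0$. For small $\sigma$, these eigenvalues are distinct and lie in $(2^{-n}s,2^{1-n}s)$.

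Apply Lemma 3.1 on the span of the donor and the $\phi_{k_e}$, with
$$D'=\operatorname{diag}(\lambda_{k_e}/s),\qquad D''=e^{-2t}D'.$$
The block multiplies these $m$ variances by $e^{-2t}$ and the donor variance by $4^{-n}e^{2mt}<\frac12$. It creates no correlations. Successive blocks of one donor use disjoint intervals of eigenvalues, and different donors use different residue classes. So no mode is used twice.

The product $T_2$ of all blocks has $N_2$ layers and satisfies
$$T_2(AS\oplus C^\circ)T_2^*=S\oplus C_t^\circ, \tag{6.17}$$
where $C_t^\circ$ is $C^\circ$ with $Q$ eigenvalues multiplied by $e^{-2t}$.

**Step 4: The error.** By (6.16) and (6.17),
$$TC_0T^*\approx T_3(S\oplus C_t^\circ)T_3^*.$$
Compare this with (6.14). Up to negligible errors, the exponents of $(TC_0T^*,C_\sigma)$ consist of $Q$ copies of $t$ and zeros. At most $2N+r=O(J)$ of them are nonzero. Hence $\sum_i\psi(t_i)-Q\psi(t)$ is negligible, and by (6.4) so is $Qt-\delta$. For small $\sigma$, this gives
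$$\sum_i\psi(t_i)\le\Bigl(1+\frac3n\Bigr)\frac{\delta^2}{J}+e^{-J^{1/4}}. \tag{6.18}$$

It remains to match the mean. By Step 2, some vector $v_i$ lies in the span of the others. Replace it by the normalization of $v_i+\epsilon\bar u_\sigma$. For small $\epsilon\ne0$, the span of the new vectors contains $\bar u_\sigma$, so the biases can make the first term in (6.2) vanish. The second term is continuous as $\epsilon\to0$.

Thus the right-hand side of (6.18) bounds $E_N$, whatever the data. Since $n$ can be taken arbitrarily large, (3.1) follows.

**Step 5: The case $\rho>1$.** We keep Steps 1 and 2 and change $T_2$. Put $h=N_2/r$ and define $t$ by $4^{-h}e^{2(h-1)t}=A^{-1}$. By (6.15),
$$t\to(1-\rho^{-1})\ln2\in(0,\ln2).$$

Start from the identity covariance on $\mathbb R^h$. One layer creates an eigenvalue $\eta=\frac14$. Given an eigenvector with eigenvalue $\eta\le\frac14$ and an untouched direction, apply a layer in their plane. As its vector turns from the first direction to the second, the larger eigenvalue moves continuously from $1$ to $\frac14$. Choose it to equal $e^{-2t}$. The other eigenvalue is then $\eta e^{2t}/4\le\frac14$, so the procedure can be repeated.

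After $h$ layers, the eigenvalues are $e^{-2t}$, with multiplicity $h-1$, and $A^{-1}$. By orthogonal conjugation, the last can be assigned to the first coordinate.

Each donor has initial variance $s\le e^{-c'J^{4/5}}$ for some $c'>0$. So $k_0=\lceil(c/s)^{1/\alpha}\rceil$ satisfies $k_0/N\to\infty$, and $\lambda_k=(1+o(1))s$ for $k_0\le k\le k_0+rN$. Using residue classes as before, assign $h-1$ of these modes to the donor. Apply the above construction to their joint span, with the donor as first coordinate.

Then (6.17) holds with $Q=r(h-1)=N-o(N)$, up to a factor $1+o(1)$ in the Cameron–Martin norms. As in Step 4, the $O(N)$ relevant exponents are within $o(1)$ of their ideal values, and the mean can be matched. Hence $E_N\le N\psi(t)+o(N)$, which proves (3.2). ∎

### 6.7. Proof of Corollary 3.1

If $E_N\to0$, then (2.2) gives $(N-J)^2=o(N+r)$, and so $N-J=o(\sqrt J)$. The rest of the first statement follows from (3.1).

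If $|N-J|\ge2$, then (2.2) gives $E_N\ge(\ln2)^2/(J+r+2)$. For the at most four remaining depths, (3.1) gives $JE_N=(\ln2)^2(N-J)^2+o(1)$. Since $\operatorname{dist}(J,\mathbb Z)^2\le\frac14$, the second statement follows. ∎

### 6.8. Proof of Theorem 3.2

Steps 1 and 2 of Subsection 6.6 do not use (A1). Run them with $N_1=\lceil J^{4/5}\rceil$, but round $A$ to the nearest integer power $4^h$. Then $\det T_1=2^{-N_1'}$ for a real number $N_1'=N_1+O(1)$, and (6.16) still holds.

Place the adjustable layer along an eigenvector for the smallest eigenvalue of $T_1$, and let it account for the fractional part of $N_1'$. Lemma 2.1 factors the remainder. Let $T_2$ consist of $h$ layers along each donor. Then (6.17) holds with $t=0$, so $TC_0T^*\approx C_\sigma$.

The mean is matched as in Step 4, and the resulting KL error is negligible. By (6.15), the depth is $\lfloor N_1'\rfloor+1+rh+N_3=J+O(\log J)$. ∎
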